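# How Exactly Must the Regularizer Be Shared? Tight Communication Bounds for Decentralized Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Decentralized proximal gradient methods such as MG-Skip need a number of communication rounds proportional to $\sqrt\kappa\log(1/\epsilon)$, where $\kappa$ is the condition number of the smooth losses and $\epsilon$ is the accuracy. This requires all nodes to hold exactly the same nonsmooth regularizer. With unrelated regularizers, linear convergence is impossible in general. We study the case in between, in which each private regularizer agrees with a public one up to a factor $\omega$ in curvature, kinks included. We give a method, MG-Match, that converges linearly in $O((\omega+\sqrt\kappa)\log(1/\epsilon))$ averaging steps, each of which can be a gossip procedure of fixed depth. We also prove a matching lower bound for all randomized protocols, with unlimited local computation and messages of any polynomial length. On a ring with spectral gap $1-\rho$, the communication complexity is $\Theta\big(\frac{\omega+\sqrt\kappa}{\sqrt{1-\rho}}\log\frac1\epsilon\big)$. Thus a mismatch up to $\sqrt\kappa$ is free, and beyond that its cost is linear and cannot be reduced by local updates or momentum.

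## I. Introduction

Suppose that the $n$ nodes of a connected undirected network wish to compute

$$
x^\star=\arg\min_{x\in\mathbb R^d}\Big\{h(x):=\frac1n\sum_{i=1}^n\big(f_i(x)+r_i(x)\big)\Big\},\qquad r_i=r+g_i. \tag{1}
$$

The function $r$ is public, while $f_i$ and $g_i$ are known only to node $i$.

**Assumption 1.** There are constants $L\ge\mu>0$ and $\omega\ge1$ with the following properties.

1. Each $f_i$ is $\mu$-strongly convex and $L$-smooth. We write $\kappa=L/\mu$.
2. The function $r:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is proper, closed and convex.
3. Each $g_i:\mathbb R^d\to\mathbb R$ is convex, and $(\omega-1)r-g_i$ is convex on $\operatorname{dom}r$.

The last condition says that both $r_i-r$ and $\omega r-r_i$ are convex. We call $\omega$ the *mismatch*. The value $\omega=1$ gives the usual problem with a shared regularizer. A basic example with $\omega>1$ is

$$
r=\sum_m\phi_m,\qquad r_i=\sum_m\beta_{im}\phi_m,\qquad 1\le\beta_{im}\le\omega, \tag{2}
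$$

where the $\phi_m$ are public finite convex functions and the weights are private. This covers weighted total variation, overlapping group penalties, and hinge losses on a public data set that each node reweights. There may be far more than $d$ terms, so exchanging the weights can be prohibitively expensive.

For $\omega=1$, linear convergence was established in [3], [4]. Guo, Wang, Shi and Cao [1] combined the random skipping of ProxSkip [5] with multi-gossip. Their method, MG-Skip, has communication complexity $O(\sqrt{\kappa/(1-\rho)}\log(1/\epsilon))$, the order of the black-box lower bound in [7]. The approach was extended in [2], and a momentum method with the same communication complexity appears in [6].

For unrelated $r_i$, no dimension-free linear rate is possible [3], [8]. Linear convergence is known under additional structure, such as partial smoothness [9] or an upper Lipschitz subdifferential [10]. The Bregman method of [11] allows node-specific regularizers and has a sublinear rate when the jumps of the subgradients satisfy a summability condition.

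Assumption 1 is a nonsmooth form of relative smoothness [12], [13]. With differentiable functions and exact averaging, that theory gives $O((\omega+\kappa)\log(1/\epsilon))$ iterations, so the acceleration in $\kappa$ is lost. This leads to the question studied here: *how much can the regularizers differ before communication acceleration disappears, and can local updates compensate for the difference?*

**Table I.** Iteration complexity $T$ and communication complexity $C$, with the factor $\log(1/\epsilon)$ omitted. Here $\mathrm{diam}$ is the diameter, and $\Delta$ is the distance between two sets of at least $n/4$ nodes each.

| Method | Mismatch | $T$ | $C$ |
|---|---|---|---|
| MG-Skip [1] | $\omega=1$ | $O(\kappa)$ | $O(\sqrt{\kappa/(1-\rho)})$ |
| Ye and Chang [6] | $\omega=1$ | $O(\sqrt\kappa)$ | $O(\sqrt{\kappa/(1-\rho)})$ |
| Bregman gradient [13], spanning tree | any, differentiable | $O(\omega+\kappa)$ | $O(\mathrm{diam}\,(\omega+\kappa))$ |
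| **MG-Match**, spanning tree | any | $O(\omega+\sqrt\kappa)$ | $O(\mathrm{diam}\,(\omega+\sqrt\kappa))$ |
| **MG-Match**, gossip | any | $O(\omega+\sqrt\kappa)$ | $O\big(\frac{\omega+\sqrt\kappa}{\sqrt{1-\rho}}\log(n\omega\kappa)\big)$ |
| **Every protocol** | any | unrestricted | $\Omega(\Delta(\omega+\sqrt\kappa))$ |

Our contributions, summarized in Table I, are the following.

- We prove global linear convergence for (1), with a rate in which $\omega$ and $\sqrt\kappa$ add. No error bound or active-set identification is needed, and the gossip depth does not depend on $\epsilon$.
- We prove that the term linear in $\omega$ is necessary for every protocol, even when all $f_i$ are the same public quadratic. The threshold for communication acceleration is therefore $\omega\asymp\sqrt\kappa$.
- We show that, up to a logarithmic factor, the lower bound already holds for reweighted hinge losses of the form (2).

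Section II develops the algorithm, Section III states the upper and lower bounds, and Section IV concludes. All proofs are in the appendices. The paper is theoretical and contains no experiments.

## II. The Proposed Algorithm

A bar over a function or a vector denotes its average over the nodes. For a convex function $g$ and $s\in\partial g(z)$, the Bregman divergence is

$$D_g(u,z;s)=g(u)-g(z)-\langle s,u-z\rangle\ge0.$$

We write $H(u)=h(u)-h(x^\star)$ and $(a)_+=\max\{a,0\}$.

### A. Network Graph

**Assumption 2.** The mixing matrix $\mathbf W$ is symmetric, satisfies $\mathbf W\mathbf 1=\mathbf 1$, and has $W_{ij}=0$ for distinct nonadjacent nodes. Moreover, $\rho:=\|\mathbf W-\frac1n\mathbf 1\mathbf 1^{\sf T}\|\in(0,1)$.

Call a symmetric matrix $\mathbf M$ a *$\delta$-averaging matrix* if $\mathbf M\mathbf 1=\mathbf 1$ and $|M_{ij}-1/n|\le\delta/n$ for all $i,j$. The next fact is standard.

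**Proposition 1.** *For $\delta\in(0,1)$, a $\delta$-averaging matrix can be applied with $K=\lceil\ln(2n/\delta)/\sqrt{1-\rho}\,\rceil$ gossip rounds. Exact averaging can be performed on a spanning tree in $2\,\mathrm{diam}$ rounds.*

*Proof:* Appendix A.

### B. Algorithm Development and Intuition

Running MG-Skip with private proximal maps fails for every $\omega>1$. Take $n=2$, $f_1=f_2=\frac12(x-\omega)^2$, $r_1=|x|$, $r_2=\omega|x|$, and stepsize one. Both nodes always apply their proximal map to the point $\omega$. They remain at $\omega-1$ and $0$, whereas $x^\star=(\omega-1)/2$.

We therefore use only the proximal map of $r$, and majorize $g_i$ by a multiple of $r$ plus an affine function. At a kink this requires a suitable choice of subgradient.

**Proposition 2.** *For every $s\in\partial r(z)$ there is $\xi\in\partial g_i(z)$ such that*

$$
0\le D_{g_i}(u,z;\xi)\le(\omega-1)D_r(u,z;s)\qquad\text{for all }u\in\operatorname{dom}r. \tag{3}
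$$

*Proof:* Appendix A.

We say that such a $\xi$ is *matched* to $s$. Finding it is a local task. If $g_i$ is differentiable at $z$, it is the gradient. In example (2), the dual solution of the proximal step gives $s=\sum_m\sigma_m$ with $\sigma_m\in\partial\phi_m(z)$, and $\xi=\sum_m(\beta_{im}-1)\sigma_m$ is matched to $s$.

Inserting the majorant given by (3) into an accelerated proximal gradient step, and tracking the average of the resulting linear terms, gives the following method.

> **Algorithm 1: MG-Match**
>
> **Input:** $\tau=\min\{1/\omega,\,1/\sqrt{2\kappa}\}$, $\alpha=\tau\omega/\mu$, a $\delta$-averaging matrix $\mathbf M$, and $w^0\in\mathbb R^d$.
>
> **Initial:** $w_i^0=v_i^{-1}=w^0$ and $x_i^0=z_i^0=x^0:=\operatorname{prox}_{\alpha r}(w^0)$.
>
> **For** $t=0,1,\dots$, every node $i$ computes:
>
> 1. $s_i^t=(w_i^t-z_i^t)/\alpha\in\partial r(z_i^t)$, and $\xi_i^t\in\partial g_i(z_i^t)$ matched to $s_i^t$
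> 2. $y_i^t=(x_i^t+\tau z_i^t)/(1+\tau)$
> 3. $v_i^t=(1-\tau)z_i^t+\tau y_i^t-\frac\tau\mu\big(\nabla f_i(y_i^t)+\xi_i^t-(\omega-1)s_i^t\big)$
> 4. $w_i^{t+1}=\sum_jM_{ij}(w_j^t+v_j^t-v_j^{t-1})$ (communication)
> 5. $z_i^{t+1}=\operatorname{prox}_{\alpha r}(w_i^{t+1})$ and $x_i^{t+1}=(1-\tau)x_i^t+\tau z_i^{t+1}$

The choice of $\tau$ ensures

$$\tau\omega\le1,\qquad 2\kappa\tau^2\le1,\qquad\tau\le1/\sqrt2. \tag{4}$$

### C. Relation with Existing Algorithmic Frameworks

For $g_i=0$, $\omega=1$ and exact averaging, Algorithm 1 is a strongly convex version of the accelerated scheme of [17], [18]. The majorant is the one underlying Bregman gradient methods [12], [13]. Step 4 is dynamic average tracking, as in [19]. With exact averaging, the analysis is a short combination of these known ideas.

Gossip introduces a new difficulty. Standard tracking arguments bound $\|v_i^t-v_i^{t-1}\|$ by the movement of the iterates. This fails here because $\xi_i^t$ can jump. We instead treat each tracking error as a linear functional and compare it with $H$ at all points of $\operatorname{dom}r$ simultaneously.

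## III. Main Results

By the subdifferential sum rule, there is $s^\star\in\partial r(x^\star)$ with $-\nabla\bar f(x^\star)-s^\star\in\partial\bar g(x^\star)$. Let $\xi_i^\star$ be matched to $s^\star$, and put

$$
w^\star=x^\star+\alpha s^\star,\qquad v_i^\star=x^\star-\tfrac\tau\mu\big(\nabla f_i(x^\star)+\xi_i^\star-(\omega-1)s^\star\big).
$$

The Lyapunov function depends on a comparison point $u\in\operatorname{dom}r$:

$$
V_i^t(u)=\tau\omega D_r(u,z_i^t;s_i^t)+\tfrac\mu2\|u-z_i^t\|^2,\qquad
\Psi^t(u)=\frac1n\sum_i\big(H(x_i^t)+V_i^t(u)\big).
$$

The tracking and consensus errors are

$$e_i^t=\mu(w_i^{t+1}-\bar v^t),\qquad \Xi^t=\max_{i,j}\|x_i^t-x_j^t\|^2.$$

The first lemma describes one iteration. It holds whatever vectors $w_i^{t+1}$ Step 4 produces.

**Lemma 1.** *Under Assumption 1, for all $u\in\operatorname{dom}r$ and all $i$,*

$$\Psi^{t+1}(u)\le(1-\tau)\Psi^t(u)+\tau H(u)+L\,\Xi^t+\frac1n\sum_j\langle e_j^t,z_j^{t+1}-u\rangle, \tag{5}$$

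$$2\tau^4H(z_i^{t+1})\le\tau^{-2}\Psi^t(x^\star)+\langle e_i^t,z_i^{t+1}-x^\star\rangle, \tag{6}$$

$$\mu\,\Xi^{t+1}\le(1-\tau)\mu\,\Xi^t+\tau\max_{j,l}\langle e_j^t-e_l^t,z_j^{t+1}-z_l^{t+1}\rangle. \tag{7}$$

*Proof:* Appendix B.

The second lemma takes the place of Lipschitz continuity of the messages.

**Lemma 2.** *Under Assumption 1, for all $u\in\operatorname{dom}r$,*

$$
\frac\mu n\sum_j|\langle v_j^t-v_j^\star,u-x^\star\rangle|\le\Big(2+\frac1{2\tau}\Big)\big(H(u)+\Psi^t(x^\star)\big)+\Psi^t(u).
$$

*Proof:* Appendix C.

### A. Convergence Analysis

**Theorem 1.** *Let Assumption 1 hold and let $\delta\le\tau^{10}/140$. Define $\Gamma_t=(1-\tau/2)^t\,\Gamma_0$, where*

$$\Gamma_0=H(x^0)+2\mu\|w^0-w^\star\|^2+\frac{\mu}{2n}\sum_j\|w^0-v_j^\star\|^2.$$

*Then, for all $t\ge0$, the iterates of MG-Match satisfy*

$$\frac1n\sum_iH(x_i^t)\le\Gamma_t,\qquad\max_i\mu\|x_i^t-x^\star\|^2\le5\Gamma_t.$$

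*Proof:* Appendix D.

**• The mismatch and the condition number add.** The bound $\Gamma_T\le\epsilon\Gamma_0$ is reached after $T=O((\omega+\sqrt\kappa)\log(1/\epsilon))$ iterations. By Proposition 1, the number of communication rounds is

$$
C=O\Big(\min\Big\{\mathrm{diam},\ \frac{\log(n\omega\kappa)}{\sqrt{1-\rho}}\Big\}\,(\omega+\sqrt\kappa)\log\frac1\epsilon\Big). \tag{8}
$$

**• A mismatch up to $\sqrt\kappa$ is free.** The contraction factor $1-\tau/2$ is the same for all $\omega\in[1,\sqrt{2\kappa}]$.

### B. Lower Bounds

Local updates allow a node to do a great deal of work between communications, so we do not use an oracle model. A *$B$-bit protocol* runs for a fixed number of synchronous rounds. In each round, every node sends $B$ bits to each neighbor. A message may be any function of the sender's $f_i$ and $g_i$, its earlier incoming messages, and a shared random string. At the end, a designated node outputs a point $\hat x$. The graph, the function $r$, and the family of possible instances are public.

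The lower bound rests on a geometric lemma. It provides one convex function that dominates the curvature of arbitrarily many narrow valleys, while its slope along each valley stays bounded by an absolute constant.

**Lemma 3.** *There is an absolute constant $A$ with the following property. Let $\{\mathcal L_v\}$ be finitely many lines through the origin of a Euclidean space, with pairwise angles at least $45^\circ$. Put $\varrho_v(z)=\operatorname{dist}(z,\mathcal L_v)$. Then there are differentiable, convex, $(A+1)$-Lipschitz functions $R$ and $\psi_v$ such that:*

1. *$R-\psi_v$ is convex for every $v$.*
2. *$R$ and all $\psi_v$ vanish on $\{\|z\|\le1/2\}$.*
3. *If $2<\varrho_v(z)<\|z\|/8$, then*
$$\nabla\psi_v(z)=\nabla\varrho_v(z),\qquad\nabla R(z)=\nabla\varrho_v(z)+A\Big(1-\frac1{2\|z\|}\Big)\frac z{\|z\|}.$$

*Proof:* Appendix E.

In the next two theorems, $S_0$ and $S_1$ are sets of at least $n/4$ nodes each, at graph distance $\Delta\ge1$. The constants $c,C_0>0$ are absolute.

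**Theorem 2.** *Let $\omega+\sqrt\kappa\ge C_0$, $0<\epsilon\le1/25$ and $B\ge1$. There is a finite family of instances of (1), satisfying Assumption 1 with one common $r$, in dimension*

$$d\le\operatorname{poly}\big(\omega,\kappa,\log(1/\epsilon),\log(nB)\big),$$

*with the following property. Any $B$-bit protocol that achieves $\|\hat x-x^\star\|^2\le\epsilon\|x^\star\|^2$ with probability at least $1/2$ on every instance uses at least*

$$c\,\Delta\,(\omega+\sqrt\kappa)\ln(1/\epsilon)$$

*rounds. If $\omega\ge\sqrt\kappa$, all $f_i$ can be taken to be one public quadratic with Hessian $\mu I$.*

**Theorem 3.** *Let $\omega\ge C_0$, $0<\epsilon\le1/25$ and $B\ge1$. There is a family as in Theorem 2 in which all $f_i$ are one public quadratic and the regularizers have the form (2), with every $\phi_m$ the positive part of an affine function. On this family, the same guarantee requires at least*

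$$\Delta\Big(\frac{c\,\omega\ln(1/\epsilon)}{\ln\big(nB\omega\ln(1/\epsilon)\big)}-3\Big)$$

*rounds.*

*Proofs:* Appendix F.

**• Long messages do not help.** The dimension is polynomial in $\log B$, so $B$ may exceed any fixed power of $d$. The nodes may, for example, exchange entire Hessians.

**• The bounds match.** Rings, paths and grids of fixed dimension have $\Delta=\Omega(\mathrm{diam})$, so (8) is optimal on them. Appendix G checks that the error normalizations and message models of the two bounds are compatible when $\epsilon\le1/(25\omega\kappa)$. On a ring with weights $1/3$, we have $\mathrm{diam}=\Theta(1/\sqrt{1-\rho})$, and hence

$$C=\Theta\Big(\frac{\omega+\sqrt\kappa}{\sqrt{1-\rho}}\log\frac1\epsilon\Big).$$

The communication complexity of MG-Skip is therefore attainable exactly when $\omega=O(\sqrt\kappa)$.

### C. Further Discussions

*Why the dependence is not $\sqrt\omega$.* If $r$ is a quadratic form, then $r+\frac\mu2\|\cdot\|^2$ defines a Euclidean norm in which every $f_i+r_i$ has condition number at most $\max\{\omega,\kappa\}$. Acceleration then gives the factor $\sqrt{\omega+\kappa}$. Theorem 2 shows that this does not extend to general $r$. It also explains why the quadratic instances of [7], [8] cannot give our bound.

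*Bregman acceleration.* Dragomir, Taylor, d'Aspremont and Bolte [15] ruled out acceleration under relative smoothness for span methods with oracle access to the objective and the reference function. Aguirre and Ostrovskii [16] did so for all first-order methods with the entropy as reference. Those results count oracle calls, and do not apply to nodes that know their functions completely.

For $\omega\ge\sqrt\kappa$, our local objectives are $1$-strongly convex and $\omega$-smooth relative to the public function $r+\frac\mu2\|\cdot\|^2$. Thus even two nodes with unlimited computation need a number of rounds linear in the relative condition number. Square-root rates for preconditioned distributed methods, such as those of [14], must rely on additional hypotheses.

*Borrowed techniques.* Splitting a chain into even and odd links is due to [8]. The flat regions that make nearly orthogonal directions harmless follow [20]. The pointer-jumping bound is a standard round-elimination argument [21], [22], transferred to networks in the spirit of [23].

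The $\sqrt\kappa$ term is classical for black-box methods [7], [8]. We prove it only so that both terms hold in the same model. The new part of Theorem 2 is the term in $\omega$, which uses Lemma 3.

## IV. Conclusion

Communication acceleration survives when the regularizers agree up to a factor $O(\sqrt\kappa)$. Beyond this threshold, linear convergence persists, but the number of rounds grows in proportion to the mismatch, however much local work is done.

Two logarithmic gaps remain. The pure gossip implementation pays a factor $\log(n\omega\kappa)$ that MG-Skip does not pay at $\omega=1$. The lower bound for hinge losses also loses a logarithm. We do not know whether either factor is necessary.

## Appendix A: Proofs of Propositions 1 and 2

For Proposition 1, use Chebyshev acceleration as in [7]. Let $P_K$ be the Chebyshev polynomial of degree $K$, and set $\mathbf M=P_K(\mathbf W/\rho)/P_K(1/\rho)$. This matrix is symmetric, fixes $\mathbf 1$, and satisfies

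$$
\Big\|\mathbf M-\tfrac1n\mathbf 1\mathbf 1^{\sf T}\Big\|\le\frac1{P_K(1/\rho)}\le2\Big(\frac{\rho}{1+\sqrt{1-\rho^2}}\Big)^K\le2\big(1-\sqrt{1-\rho}\big)^K\le\frac\delta n.
$$

The spectral norm bounds each entry. For exact averaging, pass partial sums up a breadth-first tree and broadcast the total. ∎

For Proposition 2, let $\tilde g_i=(\omega-1)r-g_i$ on $\operatorname{dom}r$, and $\tilde g_i=\infty$ elsewhere. This function is proper and convex. Since $g_i$ is finite everywhere, the sum rule [24, Theorem 23.8] gives

$$(\omega-1)s\in\partial(g_i+\tilde g_i)(z)=\partial g_i(z)+\partial\tilde g_i(z).$$

Write $(\omega-1)s=\xi+\tilde\xi$ accordingly. Then

$$D_{g_i}(u,z;\xi)+D_{\tilde g_i}(u,z;\tilde\xi)=(\omega-1)D_r(u,z;s). \tag{9}$$

Both terms on the left are nonnegative, which proves (3). ∎

## Appendix B: Proof of Lemma 1

The choice of $s^\star$ expresses $H$ as a sum of Bregman divergences of $\bar f$, $r$ and $\bar g$ at $x^\star$. Since $\tau\omega\le1$,

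$$V^\star(u):=\tau\omega D_r(u,x^\star;s^\star)+\tfrac\mu2\|u-x^\star\|^2\le H(u). \tag{10}$$

Drop the index $t$, and write $+$ for $t+1$. Define

$$
\begin{aligned}
\hat r_j(u)&=r(u)+g_j(z_j)+\langle\xi_j,u-z_j\rangle+(\omega-1)D_r(u,z_j;s_j),\\
Q_j(u)&=\tau\Big[f_j(y_j)+\langle\nabla f_j(y_j),u-y_j\rangle+\tfrac\mu2\|u-y_j\|^2+\hat r_j(u)\Big]+(1-\tau)\tfrac\mu2\|u-z_j\|^2.
\end{aligned}
$$

By (3), $r_j\le\hat r_j\le r_j+(\omega-1)D_r(\cdot,z_j;s_j)$. We need three properties of the average $\bar Q$.

First, Step 3 gives $Q_j(u)=\tau\omega r(u)+\frac\mu2\|u\|^2-\mu\langle v_j,u\rangle+\text{const}$. Since $\mu w_i^+=\tau\omega s_i^++\mu z_i^+$,

$$\bar Q(z_i^+)=\bar Q(u)-V_i^+(u)+\langle e_i,z_i^+-u\rangle. \tag{11}$$

Second, strong convexity and the inequality $\omega-1\le(1-\tau)\omega$ give

$$\bar Q(u)\le\tau h(u)+(1-\tau)\bar V(u). \tag{12}$$

Third, let $p=(1-\tau)x+\tau u$ for an arbitrary $x$. By Step 2,

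$$p-y_j=\tau\big(u-\tau y_j-(1-\tau)z_j\big)+(1-\tau)(x-x_j).$$

As $L\tau^2\le\mu/2$, convexity of the squared norm yields

$$\tfrac L2\|p-y_j\|^2\le\tfrac\mu2\big(\tau\|u-y_j\|^2+(1-\tau)\|u-z_j\|^2\big)+L\|x-x_j\|^2.$$

Apply the descent lemma to $f_j$ at $y_j$. Then use $f_j(y_j)+\langle\nabla f_j(y_j),x-y_j\rangle\le f_j(x)$ and $r_j\le\hat r_j$, and average over $j$:

$$\bar f\big((1-\tau)x+\tau u\big)+\tau\bar r(u)\le(1-\tau)\bar f(x)+\bar Q(u)+\frac Ln\sum_j\|x-x_j\|^2. \tag{13}$$

*Proof of (5).* Take $x=x_i$ and $u=z_i^+$ in (13). Convexity of $\bar r$ gives

$$h(x_i^+)\le(1-\tau)h(x_i)+\bar Q(z_i^+)+L\,\Xi.$$

Insert (11) and (12), subtract $h(x^\star)$, and average over $i$.

*Proof of (6).* Put $G(u)=D_{\bar r}(u,x^\star;-\nabla\bar f(x^\star))\ge0$, so that $H(u)\le G(u)+\frac L2\|u-x^\star\|^2$. Take $x=x^\star$ in (13). Strong convexity and $L\|x_j-x^\star\|^2\le2\kappa H(x_j)$ give

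$$
\bar Q(u)-\tau h(x^\star)+\frac{2\kappa}n\sum_jH(x_j)\ge\tau G(u)+\frac{\mu\tau^2}2\|u-x^\star\|^2\ge\frac{\tau^2}\kappa H(u)\ge2\tau^4H(u).
$$

Set $u=z_i^+$. By (11) and (12) at $x^\star$,

$$\bar Q(z_i^+)-\tau h(x^\star)\le\bar V(x^\star)+\langle e_i,z_i^+-x^\star\rangle.$$

Since $1\le2\kappa\le\tau^{-2}$, inequality (6) follows.

*Proof of (7).* Firm nonexpansiveness of the proximal map gives $\mu\|z_j^+-z_l^+\|^2\le\langle e_j-e_l,z_j^+-z_l^+\rangle$. Combine this with Step 5 and convexity of the squared norm. ∎

## Appendix C: Proof of Lemma 2

Put $\tilde\xi_j=(\omega-1)s_j-\xi_j$, and define $\tilde\xi_j^\star$ in the same way. Then

$$
\mu(v_j-v_j^\star)=(1-\tau)\mu(z_j-x^\star)-\tau\big[\nabla f_j(y_j)-\nabla f_j(x^\star)-\mu(y_j-x^\star)\big]+\tau(\tilde\xi_j-\tilde\xi_j^\star).
$$

We bound the absolute inner product of each term with $u-x^\star$.

By Young's inequality and (10), the first term contributes at most $V_j(x^\star)+H(u)$.

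The map $\nabla f_j-\mu I$ is $L$-Lipschitz, and $y_j$ lies between $x_j$ and $z_j$. The second term therefore contributes at most

$$\tau L\|y_j-x^\star\|\|u-x^\star\|\le\tau\kappa\big(H(x_j)+V_j(x^\star)+H(u)\big),$$

where $\tau\kappa\le1/(2\tau)$.

For the third term, use the three-point identity

$$
\langle\tilde\xi_j-\tilde\xi_j^\star,u-x^\star\rangle=D_{\tilde g_j}(u,x^\star;\tilde\xi_j^\star)+D_{\tilde g_j}(x^\star,z_j;\tilde\xi_j)-D_{\tilde g_j}(u,z_j;\tilde\xi_j).
$$

By (9), each divergence lies between zero and $\omega$ times the corresponding divergence of $r$. Hence this term contributes at most $H(u)+V_j(x^\star)+V_j(u)$.

Adding the three bounds and averaging over $j$ proves the lemma. ∎

## Appendix D: Proof of Theorem 1

Let $\nu=\tau^3/10$ and $\lambda=\tau^9/10$, so that $14\delta/\tau\le\lambda$. We prove by induction that, for all $u\in\operatorname{dom}r$ and all $i$,

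$$\Psi^t(u)\le2H(u)+\Gamma_t,\qquad\mu\,\Xi^t\le8\nu\Gamma_t, \tag{14}$$

$$|\langle e_i^t,u-x^\star\rangle|\le\lambda\big(H(u)+\Gamma_t\big). \tag{15}$$

*Initialization.* We have $\Xi^0=0$. The three-point identity gives

$$V_i^0(u)=V^\star(u)+V_i^0(x^\star)+\mu\langle w^\star-w^0,u-x^\star\rangle.$$

Taking $u=x^0$ and using nonexpansiveness of the proximal map shows that $V_i^0(x^\star)\le\mu\|w^0-w^\star\|^2$. For general $u$, the last term is at most $H(u)+\frac\mu2\|w^0-w^\star\|^2$. With (10), this proves (14) at $t=0$.

*The tracking error.* Assume (14) up to time $t$ and (15) up to time $t-1$. By Lemma 2, for $0\le l\le t$,

$$\frac\mu n\sum_j|\langle v_j^l-v_j^\star,u-x^\star\rangle|\le\Big(4+\frac1{2\tau}\Big)\big(H(u)+\Gamma_l\big)\le\frac4\tau\big(H(u)+\Gamma_l\big).$$

By Young's inequality, the final bound also holds for $l=-1$, with $\Gamma_{-1}:=\Gamma_0$.

Step 4 preserves averages, so $\bar w^{t+1}=\bar v^t$. With $e_j^{-1}=0$, it follows that

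$$e_i^t=\sum_j\Big(M_{ij}-\frac1n\Big)\Big(e_j^{t-1}+\mu(v_j^t-v_j^\star)-\mu(v_j^{t-1}-v_j^\star)\Big).$$

Since $\Gamma_{t-1}\le2\Gamma_t$,

$$|\langle e_i^t,u-x^\star\rangle|\le\delta\Big(2\lambda+\frac4\tau+\frac8\tau\Big)\big(H(u)+\Gamma_t\big)\le\frac{14\delta}\tau\big(H(u)+\Gamma_t\big).$$

This proves (15) at time $t$.

*The next iterate.* Insert $\Psi^t(x^\star)\le\Gamma_t$ and (15) into (6):

$$(2\tau^4-\lambda)\big(H(z_i^{t+1})+\Gamma_t\big)\le(\tau^{-2}+2\tau^4)\Gamma_t\le\tfrac54\tau^{-2}\Gamma_t.$$

As $\lambda\le\frac34\tau^4$, we get $H(z_i^{t+1})+\Gamma_t\le\tau^{-6}\Gamma_t$. Applying (15) again gives

$$|\langle e_j^t,z_i^{t+1}-x^\star\rangle|\le\nu\Gamma_t\qquad\text{for all }i,j.$$

Now (7) yields

$$\mu\,\Xi^{t+1}\le\big(8(1-\tau)+4\tau\big)\nu\Gamma_t=8\nu\Gamma_{t+1},$$

and (5) yields

$$\Psi^{t+1}(u)\le(2-\tau+\lambda)H(u)+(1-\tau+8\kappa\nu+\nu+\lambda)\Gamma_t.$$

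Here $\lambda\le\tau$, and $8\kappa\nu+\nu+\lambda\le10\kappa\nu\le\tau/2$ by (4). This proves (14) at time $t+1$.

*Conclusion.* Taking $u=x^\star$ in (14) gives the first claim. Some node $j$ then has $\mu\|x_j^t-x^\star\|^2\le2\Gamma_t$. Every node $i$ therefore has $\mu\|x_i^t-x^\star\|^2\le4\Gamma_t+16\nu\Gamma_t\le5\Gamma_t$. ∎

## Appendix E: Proof of Lemma 3

Fix a convex $C^2$ function $\theta$ with $\theta=0$ on $[0,1]$ and $\theta(s)=s-3/2$ for $s\ge2$. Fix a $C^2$ function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,\infty)$. Write $t=\|z\|$, and define

$$
\psi_v=\theta(\varrho_v),\qquad\chi_v=\chi(\varrho_v/t),\qquad
\Theta(z)=\begin{cases}t-\frac12-\frac12\ln(2t),&t\ge\frac12,\\0,&t<\frac12,\end{cases}
$$

$$R=A\,\Theta+\sum_v\chi_v\psi_v.$$

The functions $\psi_v$ and $\Theta$ are convex and differentiable. Each $\chi_v\psi_v$ is $C^2$ and vanishes on the unit ball. The cones $\{\varrho_v\le t/4\}$ have half-angle less than $15^\circ$, so they meet only at the origin. Properties 2 and 3 follow.

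To prove Property 1, let $P$ be the projector onto $z^\perp$, and put $\mathcal H=P/t+I/t^2$. For $t\ge1$,

$$\nabla^2\Theta=\frac{1-1/(2t)}tP+\frac1{2t^2}(I-P)\succeq\frac14\mathcal H. \tag{16}$$

We claim that there is an absolute constant $A_0$ such that, wherever $t\ge1$ and $\varrho_v\ge t/8$,

$$-A_0\mathcal H\preceq\nabla^2(\zeta\psi_v)\preceq A_0\mathcal H\qquad\text{for }\zeta\in\{\chi_v,\,1-\chi_v\}. \tag{17}$$

In this region, $t$ and $\varrho_v$ have unit gradients and Hessians of operator norm at most $8/t$. The chain rule gives $\|\nabla^j\zeta\|=O(t^{-j})$ for $j=0,1,2$, with constants independent of the dimension. Write $\psi_v=\varrho_v+\beta(\varrho_v)$, where $\beta(s)=\theta(s)-s$, and treat the two parts separately.

- The function $\zeta\varrho_v$ is positively homogeneous of degree one. Its Hessian annihilates $z$ and has norm $O(1/t)$, so it lies between $\pm O(1)P/t$.
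- The function $\beta(\varrho_v)$ is bounded, has bounded first and second derivatives in the region, and is locally constant there when $t>16$. Hence $\|\nabla^2(\zeta\beta(\varrho_v))\|=O(1/t^2)$.

This proves (17). Now take $A=8A_0$, and write

$$R-\psi_v=A\,\Theta+\sum_{v'\ne v}\chi_{v'}\psi_{v'}-(1-\chi_v)\psi_v.$$

Fix a point with $t\ge1$. At most one term of the sum is nonzero near this point. That term either agrees locally with the convex function $\psi_{v'}$ or satisfies (17). The last term either vanishes locally or satisfies (17). By (16), the Hessian of $R-\psi_v$ is positive semidefinite.

On the open unit ball, $R-\psi_v=A\,\Theta$ is convex. Thus $R-\psi_v$ is locally convex everywhere, and hence convex. It follows that $R$ is convex.

Finally, $R$ and $\psi_v$ are convex and lie between $0$ and $(A+1)\|z\|$. They are therefore $(A+1)$-Lipschitz. ∎

## Appendix F: Proofs of Theorems 2 and 3

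In this appendix, $u$ and $v$ denote vertices of a complete rooted tree, and $|u|$ is the level of $u$. A *pointer map* $\pi$ selects one child of every internal vertex. It defines a path by $u_0=\text{root}$ and $u_{\ell+1}=\pi(u_\ell)$. We construct instances whose minimizer reveals this path.

### 1) Following the path takes many rounds

**Lemma 4.** *For every $k\ge2$ there is a power of two $N$, with $\log N=\Theta(\log(knB))$, such that the following holds for $2\le k'\le k$. In an $N$-ary tree, give the pointers at even levels to all nodes of $S_0$, and those at odd levels to all nodes of $S_1$. Any $B$-bit protocol that finds $u_{k'}$ with probability at least $1/2$ for every $\pi$ uses more than $(k'-2)\Delta$ rounds.*

*Proof.* Suppose that $(k'-2)\Delta$ rounds suffice, and divide them into phases of $\Delta$ rounds. Give Alice the input of $S_0$ and Bob that of $S_1$.

Assume that both know all messages of earlier phases. A message in the current phase is determined by those messages, the random string, and the inputs within distance $\Delta-1$ of its sender. So Alice can compute everything that $S_0$ sends in this phase, and Bob can do the same for $S_1$. After exchanging these messages, both can reconstruct the whole phase.

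One further exchange announces the answer, making $k'-1$ simultaneous exchanges. They can be simulated by $k'$ alternating messages, starting with Bob: message $j$ carries its sender's parts of exchanges $j-1$ and $j$. Each message can be padded to $b=2n^3B+k\log_2N$ bits.

Now let the pointers be independent and uniform. Consider a protocol of $j$ alternating $b$-bit messages, started by the player who does not own the root. We claim that any guess of $u_j$ based on the transcript and public randomness is correct with probability at most

$$1/N+(j-1)\sqrt{b/N}. \tag{18}$$

For $j=1$, the transcript is independent of $u_1$, so the claim holds.

For $j>1$, fix all randomness so as to maximize the success probability. Let $Y_v$ be Bob's pointers in the subtree of the child $v$ of the root, and let $Z$ be his first message. The $Y_v$ are independent, so $\sum_vI(Y_v;Z)\le b$.

Given an instance of depth $j-1$, the players proceed as follows.

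- They publicly sample a uniform child $v$ and, independently, $Z$ from its marginal law.
- They place their instance in the subtree of $v$, and set the root pointer to $v$.
- Alice samples her other pointers uniformly. Bob samples his from their conditional law given $(Y_v,Z)$, or arbitrarily if this law is undefined.
- They run the remaining $j-1$ messages. Alice starts, and she does not own the new root.

The simulated distribution differs from the true one only in that $Y_v$ and $Z$ are sampled independently. By Pinsker's and Jensen's inequalities, the total variation distance is at most $\sqrt{b/N}$. Induction proves (18).

Finally, choose $N$ polynomial in $knB$ and large enough that $1/N+k\sqrt{b/N}<1/2$. Then (18) with $j=k'$ gives a contradiction. ∎

### 2) Encoding the path

By scaling, take $\mu=1$. For a parameter $\Lambda\ge12$ chosen below, put

$$q=1-\frac1\Lambda,\qquad\gamma=\frac1{16\Lambda},\qquad k=\Big\lfloor\frac\Lambda3\ln\frac1{5\epsilon}\Big\rfloor,\qquad\bar k=2k-1.$$

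Since $\epsilon\le1/25$,

$$q^{2k}\ge e^{-3k/\Lambda}\ge5\epsilon,\qquad k-2\ge\frac\Lambda6\ln\frac1\epsilon-3\ge\frac\Lambda{12}\ln\frac1\epsilon. \tag{19}$$

Take $N$ from Lemma 4. The tree has levels $0,\dots,\bar k$. It is $N$-ary for Theorem 2 and binary for Theorem 3.

Assign to the vertices unit vectors $c_u\in\mathbb R^m$ with $|\langle c_u,c_{u'}\rangle|\le\gamma$ for $u\ne u'$. Random sign vectors, Hoeffding's inequality and a union bound show that $m=\Theta(\Lambda^2k\log N)$ suffices.

The optimization variable is a list $x=(X_0,\dots,X_{\bar k})$ of $m\times m$ matrices, so $d=2km^2$. Let $a_u$ have the matrix $c_{u^-}c_u^{\sf T}$ in block $|u|$ and zeros elsewhere. Here $u^-$ is the parent of $u$, and the root is its own parent. The $a_u$ are unit vectors. They are orthogonal across levels, and distinct ones on the same level have inner product at most $\gamma$ in absolute value.

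Write $a_\ell=a_{u_\ell}$. The intended minimizer is

$$x^\pi=\sum_{\ell=0}^{\bar k}q^\ell a_\ell.$$

Its norm does not depend on $\pi$. If $\pi$ and $\pi'$ reach different vertices at level $k$, then (19) gives

$$\|x^\pi-x^{\pi'}\|^2\ge2(1-\gamma)\sum_{\ell=k}^{2k-1}q^{2\ell}\ge(1-\gamma)q^{2k}\|x^\pi\|^2>4\epsilon\|x^\pi\|^2.$$

Hence any $\hat x$ with $\|\hat x-x^\pi\|^2\le\epsilon\|x^\pi\|^2$ determines $u_k$.

### 3) A criterion for optimality

Given $A_1,A_2\ge0$, set $F=(\Lambda-1)(1+A_1+A_2)$. Define the public functions

$$f_0(x)=\tfrac12\|x\|^2-(1+A_1+F)\langle a_{\rm root},x\rangle,$$

$$r_{\rm end}(x)=(A_1+F)\,q^{\bar k}\sum_{|u|=\bar k}\big(\langle a_u,x\rangle-q^{\bar k}/2\big)_+.$$

Only the leaf on the path is active at $x^\pi$, so $\nabla r_{\rm end}(x^\pi)=(A_1+F)q^{\bar k}a_{\bar k}$.

Suppose that $h=f_0+r_{\rm end}+U$, where $U$ is convex and

$$\nabla U(x^\pi)=\sum_{\ell<\bar k}q^\ell\big[A_1a_\ell+qA_2a_{\ell+1}+F(a_\ell-a_{\ell+1})\big]. \tag{20}$$

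Then the coefficient of $a_0$ in $\nabla h(x^\pi)$ is zero. For $1\le\ell\le\bar k$, the coefficient of $a_\ell$ is

$$q^{\ell-1}\big[q(1+A_1+A_2)-(1-q)F\big]=0.$$

Thus (20) implies $x^\star=x^\pi$. We realize (20) in three ways.

### 4) Theorem 2 when $\omega\ge\sqrt\kappa$

Take $\Lambda=\omega/(6(1+2A))$ and $f_i=f_0$. For an internal vertex $u$, apply Lemma 3 to the lines $\mathbb R(1,c_v)\subset\mathbb R^{m+1}$, where $v$ ranges over the children of $u$. Their pairwise cosines are at most $(1+\gamma)/2<\cos45^\circ$. Call the resulting functions $R_u$ and $\psi_v$.

For $|u|=\ell$, define

$$J_ux=\frac{4\Lambda}{q^\ell}\big(\langle a_u,x\rangle,\ X_{\ell+1}^{\sf T}c_u\big),\qquad\eta_u=\frac{q^{2\ell}}{4\Lambda}.$$

For a child $v$ of $u$, the map $\eta_uJ_u^{\sf T}$ sends $(s,s'c_v)$ to $q^\ell(sa_u+s'a_v)$. With sums taken over internal vertices, set

$$r(x)=r_{\rm end}(x)+\sum_u\eta_uR_u(J_ux),$$

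$$g_i(x)=\frac n{|S_j|}(\sqrt2F-1)\sum_{|u|\equiv j\ (\mathrm{mod}\ 2)}\eta_u\psi_{\pi(u)}(J_ux)\qquad(i\in S_j).$$

All other nodes have $g_i=0$. The function $r$ does not depend on $\pi$.

If $u$ is off the path, then $\|J_ux^\pi\|\le4\sqrt2\,\Lambda\gamma<1/2$. Its terms vanish near $x^\pi$.

If $u=u_\ell$ and $v=u_{\ell+1}$, then $z:=J_ux^\pi=4\Lambda(1,qc_v)$. Therefore

$$\varrho_v(z)=2\sqrt2\in\big(2,\|z\|/8\big),\qquad\nabla\varrho_v(z)=(1,-c_v)/\sqrt2.$$

Property 3 of Lemma 3 now gives (20), with

$$A_1=A_2=\frac A{\sqrt{1+q^2}}\Big(1-\frac1{8\Lambda\sqrt{1+q^2}}\Big)\le A.$$

The coefficient in $g_i$ is nonnegative and at most $4\sqrt2(1+2A)\Lambda-4\le\omega-1$. By Property 1 of Lemma 3, $(\omega-1)r-g_i$ is convex. Thus Assumption 1 holds.

A successful protocol finds $u_k$. By Lemma 4 and (19), it uses at least $\frac{\Lambda\Delta}{12}\ln(1/\epsilon)$ rounds.

### 5) Theorem 2 when $\omega<\sqrt\kappa$

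Take $\Lambda=\sqrt\kappa/5$, $A_1=A_2=0$, $r=r_{\rm end}$ and $g_i=0$. For $j\in\{0,1\}$, let

$$\mathcal K_j=\Big\{x:\ \langle a_u-a_{\pi(u)},x\rangle\le\frac{q^{|u|}}{2\Lambda}\ \text{ for all internal }u\text{ with }|u|\equiv j\ (\mathrm{mod}\ 2)\Big\}.$$

For $i\in S_j$, put

$$f_i=f_0+\frac n{|S_j|}\,2\Lambda F\operatorname{dist}(\cdot,\mathcal K_j)^2,$$

and put $f_i=f_0$ at the other nodes. These functions are $1$-strongly convex, and their smoothness constants are at most $1+16\Lambda^2\le\kappa$.

Consider the point

$$p_j=x^\pi-\sum_{\ell<\bar k,\ \ell\equiv j\ (\mathrm{mod}\ 2)}\frac{q^\ell}{4\Lambda}(a_\ell-a_{\ell+1}).$$

It satisfies the constraints on the path with equality. Every other constraint has left side at most $2\gamma q^{|u|}$, and so also holds. Moreover, $x^\pi-p_j$ is a nonnegative combination of the active normals. Hence $p_j$ is the projection of $x^\pi$ onto $\mathcal K_j$.

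The gradient of $\operatorname{dist}(\cdot,\mathcal K_j)^2$ at $x^\pi$ is $2(x^\pi-p_j)$, which gives (20). Lemma 4 and (19) apply as before.

In both cases $\Lambda=\Theta(\omega+\sqrt\kappa)$, and $\Lambda\ge12$ if $C_0$ is large enough. This proves Theorem 2. ∎

### 6) Theorem 3

Use the binary tree, with $\Lambda=\omega/20$, $A_1=4$, $A_2=0$ and $f_i=f_0$. For each internal vertex $u$ and each of its children $v$, define

$$\phi^\pm_{u,v}(x)=q^{|u|}\Big(\langle a_u\pm a_v,x\rangle-\frac{q^{|u|}}{2\Lambda}\Big)_+.$$

Let $r$ be $r_{\rm end}$ plus the sum of all these hinges. Assign level $\ell$ to $S_j$ when $\lfloor\ell/\log_2N\rfloor\equiv j\pmod 2$. For $i\in S_j$, put

$$g_i=\frac n{|S_j|}F\sum_{u\text{ assigned to }S_j}\phi^-_{u,\pi(u)},$$

and put $g_i=0$ at the other nodes. This has the form (2), with weights at most $1+20(\Lambda-1)\le\omega$.

At $x^\pi$, all hinges of a vertex off the path are strictly inactive, because $2\gamma<1/(2\Lambda)$. All four hinges of $u_\ell$ are strictly active, and their gradients sum to $4q^\ell a_\ell$. The private terms add $Fq^\ell(a_\ell-a_{\ell+1})$. Thus (20) holds.

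Contract each block of $\log_2N$ levels into one level of an $N$-ary tree. The owner of a block can realize any $N$-ary pointer by its binary pointers. A protocol that finds $u_k$ therefore solves the problem of Lemma 4 at depth $k'=\lfloor k/\log_2N\rfloor$. It needs at least $(k'-2)\Delta$ rounds, a bound that is trivial if $k'<2$. Now use (19) and $\log N=O(\log(knB))$. ∎

## Appendix G: Compatibility of the Upper and Lower Bounds

Run MG-Match with $w^0=0$ and tree averaging on the instances of Theorem 2, scaled so that $\mu=1$.

*Normalization.* Here $x^0=0$ and $\|x^\star\|\ge1$. The gradient of $h$ at $0$, and the gradients of $f_i$, $r$ and $g_i$ at $x^\star$, have norms at most $\operatorname{poly}(\omega,\kappa)$. Hence $\Gamma_0\le\operatorname{poly}(\omega,\kappa)\|x^\star\|^2$. For $\epsilon\le1/(25\omega\kappa)$, Theorem 1 therefore gives $\|x_i^t-x^\star\|^2\le\epsilon\|x^\star\|^2$ within $O(\mathrm{diam}\,(\omega+\sqrt\kappa)\log(1/\epsilon))$ rounds.

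*Finite messages.* Let each node round $v_i^t$ to a grid, and let $w_i^{t+1}$ be the exact average of the rounded vectors. If the resulting error satisfies $\|e_i^t\|\le\lambda\sqrt{2\Gamma_t}$, then (15) holds by Young's inequality. The rest of Appendix D is unchanged.

The iterates $x_i^t,y_i^t,z_i^t$ are bounded by $\operatorname{poly}(\omega,\kappa)$. The functions $r$ and $g_i$ have Lipschitz constants at most $\operatorname{poly}(\omega,\kappa)N^{2k}$. So $O(k\log N)\le O(d)$ bits per coordinate suffice, and each message has $O(d^2)$ bits. Since $d$ is polynomial in $\log B$, this is a $B$-bit protocol for all sufficiently large $B$. ∎
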